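\documentclass[twocolumn,amsmath,amssymb,prl]{revtex4-2}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\tf}{t_{\rm f}}

\begin{document}

\title{Midpoint Information and Entropy Production\\ with Inertia and Square-Integrable Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cho and Jeong expressed the entropy production rate of a smooth overdamped Markov diffusion through the mutual information between a short displacement and the state halfway through it. We prove this identity, at almost every time, assuming only that the drift and the initial state are square integrable and that the diffusion matrix is bounded, uniformly elliptic, and Lipschitz. The drift may be singular or have memory; with memory the identity gives the apparent entropy production. Under the same assumptions we obtain an identity for underdamped dynamics with linear friction and velocity-independent force and noise. There the entropy production rate is four times the information rate between a velocity increment and the midpoint velocity, conditioned on position, plus the friction of the local mean flow. The force does not appear in this formula. Equilibrium counterexamples show that neither the integrability exponent 2 of the drift nor the H\"older exponent 1 of the diffusion matrix can be lowered, and that the identity fails at a reflecting wall.
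\end{abstract}

\maketitle

Entropy production (EP) compares a process with its time reverse~\cite{seifert}, whereas mutual information (MI) compares variables drawn from one ensemble. The two had been related in particular settings~\cite{diana,dabelow,louwerse} before Cho and Jeong~\cite{cho} found a general link for overdamped diffusions. Up to a mean-flow term, the EP rate is four times the rate at which a short displacement carries information about the position at its temporal midpoint. Their result joins Nelson's reading of the current velocity as a symmetric conditional derivative~\cite{nelson} to the weak-signal expansion of Gaussian channels~\cite{guo}. To our knowledge it is the only general identity of this type.

The proof in Ref.~\cite{cho} uses the Markov property and short-time expansions of transition densities. It assumes infinitely differentiable coefficients, moments of all orders, and a positive density whose logarithm has polynomially bounded derivatives of all orders. The last condition concerns the unknown solution and is hard to check. Underdamped dynamics is left open there, and nonsmooth variants, including reflecting boundaries, are only suggested to be often accessible by approximation.

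Here we replace the conditions on the drift and on the density by finiteness of the mean-square drift, and the smoothness of the noise by a Lipschitz condition. We also remove the Markov property and allow inertia. One theorem then yields both the overdamped identity and an underdamped identity that requires no knowledge of the force. Finally, we show that the exponents in the new hypotheses are optimal, since just beyond them an equilibrium process can have a positive midpoint-information rate.

The proof builds on F\"ollmer's entropy approach to time reversal~\cite{follmer,cattiaux,leonard} and on the projection property of statistical scores~\cite{lecam,pollard}. Entropy upper bounds between diffusions with different noise matrices are known~\cite{brs,renwang,qian}. Our main technical step is to find the exact leading coefficient of the short-time entropy relative to a Gaussian, under the weak assumptions above.

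\textit{Main identity}.---Let $x_t\in\R^d$ obey the It\^o equation
\begin{equation}
\dd x_t=b_t\,\dd t+\sqrt{2D(z_t,t)}\,\dd W_t,\qquad 0\le t\le\tf .
\label{eq:sde}
\end{equation}
In the overdamped case the state is $z=x$. In the underdamped case $x$ is a velocity and $z=(r,x)$ with $\dot r=x$. The drift $b_t$ is any progressively measurable process, so it may depend on the past or on hidden variables. We write $\langle\cdot\rangle$ or $\E$ for the mean and assume the following.

\smallskip
\noindent\textbf{(A1)} $D$ is symmetric, $\Lambda^{-1}\mathbf I\le D\le\Lambda\mathbf I$, and
\[
|D(z,t)-D(z',t')|\le\Lambda|z-z'|+L(z)|t-t'|,
\]
where $L$ is continuous and $\sup_t\langle L(z_t)^2\rangle<\infty$.

\noindent\textbf{(A2)} $\langle|z_0|^2\rangle<\infty$ and $\int_0^{\tf}\langle|b_t|^2\rangle\dd t<\infty$.
\smallskip

Let $p_t$ be the density of $z_t$. The current velocity and its whitened form are
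\begin{equation}
v_t=\E[b_t|z_t]-\frac{\nabla_x\!\cdot(Dp_t)}{p_t},\qquad w_t=D^{-1/2}v_t .
\label{eq:v}
\end{equation}
For a window of length $\tau$ with midpoint $t$, put
\[
\Delta x=x_{t+\tau/2}-x_{t-\tau/2},\qquad
\eta=[2\tau D(z_t,t)]^{-1/2}\Delta x .
\]
As in Ref.~\cite{cho}, $\mathcal I=\lim_{\tau\to0}I/\tau$ denotes an MI rate.

\smallskip
\noindent\textbf{Theorem 1.} \textit{Assume (A1) and (A2). For almost every $t\in(0,\tf)$, the density $p_t$ exists and $v_t$ is a square-integrable function. At these times, for every Borel function $Y=\phi(z_t)$ and every orthogonal projection $\Pi$ of $\R^d$,}
\begin{equation}
4\,\mathcal I(\Pi\eta;Y)=\big\langle|\Pi\,\E[w_t|Y]|^2\big\rangle-|\Pi\langle w_t\rangle|^2 .
\label{eq:master}
\end{equation}
\textit{There are no exceptional times in either of two cases:}

\textit{(i) $(z_t,b_t)$ is stationary and $D$ does not depend on $t$;}

\textit{(ii) $z$ is Markov, $b_t=b(z_t,t)$, $\nabla_xD$ is continuous, and $b_t$ and $v_t(z_t)$ are continuous in mean square.}
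\smallskip

For overdamped Markov dynamics the EP rate is $\sigma_t=\langle v_t^\intercal D^{-1}v_t\rangle$~\cite{seifert}. The choice $\Pi=\mathbf I$, $Y=x_t$ gives
\begin{equation}
\sigma_t=4\,\mathcal I(\eta;x_t)+\big|\langle D^{-1/2}v_t\rangle\big|^2 .
\label{eq:over}
\end{equation}
For additive noise, $\eta$ can be replaced by $\Delta x$. The limit in Eq.~\eqref{eq:over} also holds in $L^1(\dd t)$ on compact subintervals of $(0,\tf)$, so it determines the accumulated EP. In case (ii), Eq.~\eqref{eq:over} holds as well for the window $[t,t+\tau]$ with midpoint $x_{t+\tau/2}$, which is the convention of Ref.~\cite{cho}. The setting of that work falls under case (ii), once its time regularity is read as including a polynomial bound on $\partial_tD$.

The proof is given in the Supplemental Material (SM) and runs as follows. Put $\eps=\sqrt{\tau/2}$, and let $\xi_\pm$ be the whitened increments from the midpoint to the two ends of the window. We show that, given $z_t$, their joint density relative to two independent standard Gaussians is
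\begin{equation*}
1+\eps\sum_\pm\big[\bar\beta_\pm\!\cdot\xi_\pm+c(\xi_\pm)\big]+o(\eps).
\end{equation*}
The expansion holds in a sense that fixes relative entropies to order $\eps^2$ and survives every coarse-graining. Here $\bar\beta_\pm$ are the whitened mean forward and backward drifts. The function $c$ comes from $\nabla_xD$. It is odd and is the same for both halves, so it drops out of the law of $\eta=(\xi_+-\xi_-)/\sqrt2$. This is the cancellation found in Ref.~\cite{cho} for smooth coefficients. What remains is $1+\eps\,w_t\cdot\eta$, which gives Eq.~\eqref{eq:master}.

\textit{Underdamped identity}.---Write $u$ for the velocity, set the masses to one, and consider
\begin{equation}
\dot r=u,\qquad \dd u=(F-\gamma u)\,\dd t+\sqrt{2D}\,\dd W .
\label{eq:kramers}
\end{equation}
The force $F$, the friction matrix $\gamma$, and $D$ are functions of $(r,t)$. Temperature fields and multiple baths are thus allowed. Since $u$ is odd under time reversal, only part of the current is dissipative, and the EP rate is~\cite{spinney}
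\begin{equation}
\sigma_t=\langle\nu^\intercal D^{-1}\nu\rangle,\qquad \nu=-\gamma u-D\nabla_u\ln p_t .
\label{eq:sigmaU}
\end{equation}
Equation~\eqref{eq:v} gives $v_t=F+\nu$. The unconditioned midpoint information therefore sees the reversible force, and is positive even for an equilibrium oscillator. Conditioning on the position removes this contribution.

\smallskip
\noindent\textbf{Theorem 2.} \textit{Let Eq.~\eqref{eq:kramers} satisfy (A1) and (A2), with $\gamma$ bounded, and put $\bar u=\E[u_t|r_t]$. At all times covered by Theorem 1,}
\begin{equation}
\sigma_t=4\,\mathcal I(\Delta u;u_t\,|\,r_t)+\big\langle(\gamma\bar u)^\intercal D^{-1}\gamma\bar u\big\rangle .
\label{eq:under}
\end{equation}

The proof is in the End Matter. The information term uses the raw velocity increment, even for position-dependent noise, and refers to no model parameter. Under the Einstein relation $D=T\gamma$ the last term is $\langle\bar u^\intercal\gamma\bar u/T\rangle$, the frictional EP of the local mean flow.

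The splitting of Eq.~\eqref{eq:sigmaU} into this term and a nonnegative remainder is known; see, e.g., Ref.~\cite{guohuang}. The remainder reflects departures from a local Maxwellian, which also cause the entropy anomaly of Ref.~\cite{celani}. The new statement is that this remainder equals four times a conditional MI rate.

For a steady state on the real line, the position current is constant and integrable, so $\bar u=0$. A trapped particle in a temperature gradient is an example. Its entire dissipation is then $\sigma=4\,\mathcal I(\Delta u;u_t|r_t)$.

\textit{Nonlinear observables and memory}.---The EP channels of Ref.~\cite{cho} are built from linear projections of the state. In Theorem 1 the observable $Y$ is arbitrary. It can be a reaction coordinate, for instance, or the label of a metastable basin. In the overdamped case the chain rule gives
\begin{equation}
\sigma_t=\underbrace{|\langle w_t\rangle|^2+4\,\mathcal I(\eta;Y)}_{\langle|\E[w_t|Y]|^2\rangle}
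+\underbrace{4\,\mathcal I(\eta;x_t|Y)}_{\langle|w_t-\E[w_t|Y]|^2\rangle}.
\label{eq:channels}
\end{equation}
Equations~\eqref{eq:over} and \eqref{eq:channels} remain true under (A1) and (A2) with delayed feedback, or with hidden driving that need not be a diffusion. In those cases $\langle v_t^\intercal D^{-1}v_t\rangle$ is the apparent EP of the marginal current~\cite{mehl,nakazato}. It need not equal the path-space irreversibility of $x$.

\textit{Both exponents are optimal}.---The hypotheses of Theorem 1 cannot be removed by smoothing.

\smallskip
\noindent\textbf{Theorem 3.} \textit{There are stationary overdamped Markov diffusions with $v=0$, and hence $\sigma=0$, as follows.}

\textit{(a) $D=1$, $\langle|b|^q\rangle<\infty$ for every $q<2$, and}
\[
\liminf_{\tau\to0}I(\Delta x;x_t)/\tau>0 .
\]

\textit{(b) $D=1$, the force is harmonic, there is one reflecting wall, and $\liminf_{\tau\to0}I(\Delta x;x_t)/\sqrt\tau>0$.}

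\textit{(c) For any given $\theta\in(0,1)$, the matrix $D$ is bounded, uniformly elliptic, and $\theta$-H\"older, (A2) holds, and $\limsup_{\tau\to0}I(\eta;x_t)/\tau^\theta>0$.}
\smallskip

Example (a) is the distance from the center of a planar harmonic trap. The midpoint lies within $\sqrt\tau$ of the origin with probability of order $\tau$, and there the width of the displacement distribution changes by a finite factor. This dependence is symmetric in time, so it contributes to MI and not to EP. At a wall the same layer has probability of order $\sqrt\tau$, and the MI rate is infinite. The proofs are in the End Matter.

\textit{Discussion}.---With Lipschitz, uniformly elliptic noise, a finite mean-square drift suffices for midpoint information to measure the probability current. With inertia, conditioning on position isolates the dissipative part of that current. Theorem 3 is also a caution for inference, because near a hard wall the midpoint MI reports dissipation where there is none.

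Our optimality statement concerns the two exponents. We do not claim that (A1) and (A2) are necessary for each individual process. An exact characterization of the processes obeying Eq.~\eqref{eq:over} remains open.

\section*{End Matter}

\section*{A. Proof of the underdamped identity}

Given $r_t$, the map $\Delta u\mapsto\eta$ is invertible. The chain rule therefore gives
\[
I(\Delta u;u_t|r_t)=I(\eta;z_t)-I(\eta;r_t).
\]
Apply Eq.~\eqref{eq:master} with $Y=z_t$ and with $Y=r_t$:
\[
4\,\mathcal I(\Delta u;u_t|r_t)=\big\langle|w_t-\E[w_t|r_t]|^2\big\rangle .
\]
Here $w_t=D^{-1/2}(F+\nu)$, and $F=b+\gamma u$ is square integrable. Since $F$ and $D$ depend only on $(r,t)$, the right side equals
\[
\sigma_t-\big\langle\E[\nu|r_t]^\intercal D^{-1}\E[\nu|r_t]\big\rangle .
\]
The integration by parts formula \eqref{s:ibp} of the SM, with a test field depending on $r$ alone, gives $\E[\nabla_u\ln p_t|r_t]=0$. Hence $\E[\nu|r_t]=-\gamma\bar u$, which proves Theorem 2. $\square$

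\section*{B. Singular drift and reflecting wall}

Let $\dd O=-O\,\dd t+\sqrt2\,\dd W$ be stationary in $\R^n$, and let $x=|O|$. Its density is $p(x)=c_nx^{n-1}e^{-x^2/2}$ for $x>0$.

For $n=1$, $x$ is a harmonically bound particle reflected at the origin. For $n=2$ it solves Eq.~\eqref{eq:sde} with $D=1$ and $b=1/x-x$. Then $\PP(|b|>y)=O(y^{-2})$, so $b\in L^q$ for all $q<2$. In both cases $b=(\ln p)'$ on $x>0$, so $v=0$.

Given $O_t$, reversibility and the Markov property give
\[
O_{t\pm\tau/2}=e^{-\tau/2}O_t+\sqrt{1-e^{-\tau}}\,N_\pm ,
\]
with independent standard Gaussian vectors $N_\pm$. For fixed $O_t\ne0$, the variable $\eta=\Delta x/\sqrt{2\tau}$ tends in law to the standard Gaussian $\N$. Its unconditional law $P_\eta$ therefore tends to $\N$ too.

Given $x_t=a\sqrt\tau$, however, the law $P_{\eta|a}$ of $\eta$ tends to the law $Q_a$ of
\[
\big(|ae_1+N_+|-|ae_1+N_-|\big)/\sqrt2 ,
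\]
where $e_1$ is a unit vector. The variance of $Q_a$ is continuous in $a$. At $a=0$ it equals $1-2/\pi$ for $n=1$ and $2-\pi/2$ for $n=2$. Hence $Q_a\neq\N$ for small $a$. Writing $H$ for relative entropy,
\[
\frac{I(\Delta x;x_t)}{\tau^{n/2}}=c_n\!\int_0^\infty\! a^{n-1}e^{-\tau a^2/2}H(P_{\eta|a}|P_\eta)\,\dd a .
\]
By Fatou's lemma and the joint lower semicontinuity of $H$, the lower limit is at least $c_n\int a^{n-1}H(Q_a|\N)\dd a>0$. This proves Theorem 3(a) and (b). $\square$

\section*{C. H\"older-continuous noise}

Fix $\theta\in(0,1)$ and take the $\theta$-H\"older Weierstrass function
\[
\mathcal D(y)=\mathcal D_*+\sum_{j\ge1}2^{-\theta j}\cos(2^jy),
\]
with $\mathcal D_*$ so large that $\mathcal D\ge1$. Consider
\begin{align*}
\dd x_1&=-x_1\dd t+\sqrt2\,\dd W_1,\\
\dd x_2&=-\mathcal D(x_1)x_2\,\dd t+\sqrt{2\mathcal D(x_1)}\,\dd W_2,
\end{align*}
started from the standard Gaussian law. This law is stationary and has $v=0$.

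Let $\mathcal D_t=\mathcal D(x_1(t))$, let $\bar{\mathcal D}$ be its time average over the window, and put $\delta=\bar{\mathcal D}-\mathcal D_t$. Then $\langle\delta^2\rangle=O(\tau^\theta)$. Given the path of $x_1$, the coordinate $x_2$ is a time-changed stationary Ornstein--Uhlenbeck process. Thus $\eta_2$ is conditionally a centered Gaussian of variance
\[
V=\frac{1-e^{-\tau\bar{\mathcal D}}}{\tau\mathcal D_t}=1+\frac{\delta}{\mathcal D_t}+O(\tau).
\]

Take $k=2^n$ with $n\to\infty$, $\tau=2/k^2$, and $f=\mathcal D_t\cos kx_1(t)$. The Riemann--Lebesgue lemma gives $\langle f\rangle\to0$. Expanding about $V=1$,
\begin{align*}
\mathrm{Cov}(\cos\eta_2,f)&=\mathrm{Cov}(e^{-V/2},f)\\
&=-\tfrac12e^{-1/2}\langle\delta\cos kx_1(t)\rangle+o(k^{-\theta}).
\end{align*}
To evaluate this we use
\[
\langle\cos kx_1(t)\cos lx_1(t')\rangle=\tfrac12\sum_\pm e^{-(k^2+l^2\pm2kle^{-|t-t'|})/2}.
\]
For $l=2^j\ne k$ the right side is at most $e^{-k^2/8}$. Only $l=k$ contributes at leading order, and
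\[
\langle\delta\cos kx_1(t)\rangle=\tfrac12k^{-\theta}\Big[\int_0^1(e^{-s}-1)\dd s+o(1)\Big].
\]
The covariance is therefore of exact order $\tau^{\theta/2}$. Both $\cos\eta_2$ and $f$ are uniformly bounded, so Pinsker's inequality gives $I(\eta;x_t)\ge c\,\tau^\theta$ along this sequence, with $c>0$. This proves Theorem 3(c). $\square$

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section*{Supplemental Material}

\section{Derivation of the Main Identity}

This Supplement proves Theorem 1. After the notation of Sec.~I.A, Sec.~I.B introduces a first-order expansion of densities that controls relative entropy. Section~I.C treats time reversal, and Sec.~I.D establishes the expansion for one half-step. Section~I.E joins the two halves, and Sec.~I.F proves the statements about individual times and time integrals.

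\subsection{Notation}

We write $H(P|Q)$ for relative entropy, $S$ for differential entropy, $\N$ for the standard Gaussian law on $\R^d$, and $|f|_M^2=f^\intercal Mf$. The operators $\nabla$ and $\nabla^2$ act on the noisy coordinate only, and $\nabla^2$ is the Laplacian. For a Lipschitz coefficient we fix a bounded Borel version of the derivative that agrees with the classical one wherever the latter exists.

We work on the canonical space of $(z,\int b\,\dd t,W)$ with its filtration $\F_t$. Regular conditional probabilities then exist, and conditioning on $\F_t$ almost surely preserves Eq.~\eqref{eq:sde} after time $t$. Assumptions (A1) and (A2) give $\sup_t\E|z_t|^2<\infty$.

A time $t$ is a \textit{Lebesgue point} of a process $f$ if $f_t\in L^2$ and $h^{-1}\int_{t-h}^{t+h}\E|f_{t'}-f_t|^2\dd t'\to0$. If $f$ is locally square integrable, almost every $t$ is such a point, by the Lebesgue differentiation theorem for Hilbert-valued functions.

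\subsection{Scores that control relative entropy}

Let $\rho_\eps$ be probability densities with respect to a probability measure $m$, where $\eps\to0$ along a sequence. Put $\psi(\rho)=\rho\ln\rho-\rho+1\ge0$, so that $H(\rho_\eps m|m)=\int\psi(\rho_\eps)\dd m$. We say that $\rho_\eps$ has \textit{score} $g\in L^2(m)$ if
\begin{equation}
\frac{\rho_\eps-1}{\eps}\to g\ \text{ in $m$-measure}\qquad\text{and}\qquad
\frac{H(\rho_\eps m|m)}{\eps^2}\to\frac12\|g\|_{L^2(m)}^2 .
\label{s:score}
\end{equation}
This is an entropic strengthening of differentiability in quadratic mean. Part (a) below adapts the classical projection property of that notion~\cite{lecam,pollard}.

\medskip
\noindent\textbf{Lemma S1.} (a) Let $\rho_\eps$ have score $g$, and let $\mathcal A_\eps$ be $\sigma$-fields with $\E_m[g|\mathcal A_\eps]\to g'$ in measure. Then $\E_m[\rho_\eps|\mathcal A_\eps]$ has score $g'$. In particular, the image under a fixed measurable map has as its score the conditional expectation of $g$.

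(b) Let $g\in L^2(m)$. Suppose that $\eps^{-1}\int\varphi(\rho_\eps-1)\dd m\to\int\varphi g\,\dd m$ for a class of bounded $\varphi$ that is dense in $L^2(m)$, and that $\limsup\eps^{-2}H(\rho_\eps m|m)\le\frac12\|g\|^2$. Then $\rho_\eps$ has score $g$.

\medskip
\textit{Proof.} Write $d_\eps=(\rho_\eps-1)/\eps$.

(a) The functions $\psi(\rho_\eps)/\eps^2$ tend to $g^2/2$ in measure, and their integrals converge. By Scheff\'e's lemma they converge in $L^1$, so they are uniformly integrable. Since $|\rho-1|\le C(\psi^{1/2}+\psi)$, the $d_\eps$ are uniformly integrable too, and $d_\eps\to g$ in $L^1$. Hence $\E_m[d_\eps|\mathcal A_\eps]\to g'$ in measure.

Jensen's inequality bounds $\psi(\E_m[\rho_\eps|\mathcal A_\eps])/\eps^2$ by $\E_m[\psi(\rho_\eps)/\eps^2|\mathcal A_\eps]$, which is uniformly integrable. Vitali's theorem gives the second limit in \eqref{s:score}.

(b) Let $E_\eps=\{|\rho_\eps-1|\le\sqrt\eps\}$. Outside $E_\eps$ we have $\psi(\rho_\eps)\ge c\sqrt\eps\,|\rho_\eps-1|$, so $\int_{E_\eps^c}|d_\eps|\dd m=O(\sqrt\eps)$. On $E_\eps$ we have $\psi(\rho_\eps)=\frac12\eps^2d_\eps^2[1+o(1)]$ uniformly.

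Thus $\limsup\|d_\eps1_{E_\eps}\|\le\|g\|$, and $d_\eps1_{E_\eps}\to g$ weakly in $L^2$. The convergence is therefore strong, and both limits in \eqref{s:score} follow. $\square$

\subsection{Time reversal and entropy balance}

The next lemma follows F\"ollmer's argument~\cite{follmer,cattiaux}. We include the proof because our noise is time dependent and, in phase space, degenerate.

\medskip
\noindent\textbf{Lemma S2.} Let Eq.~\eqref{eq:sde} hold on $[t_0,t_1]$, with $D$ continuous, bounded, uniformly elliptic, and uniformly Lipschitz in $z$. Suppose that $\E|z_{t_0}|^2+\E\int|b|^2\dd t<\infty$ and $S(z_{t_0})>-\infty$. Then each $z_t$ has a density $p_t$, and $S(z_{t_1})$ is finite.

In its own filtration, the reversed process solves Eq.~\eqref{eq:sde} with the same $D$, with $\dot r=-x$ in the underdamped case, and with a square-integrable drift $b^-$. We index $b^-$ and $D$ by the original time. Put $b^+=b$ and $f^\pm=b^\pm-\nabla\cdot D$. Then
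\begin{equation}
S(z_{t_0})-S(z_{t_1})\le\frac14\int_{t_0}^{t_1}\E\big[|f^+|^2_{D^{-1}}-|f^-|^2_{D^{-1}}\big]\dd t .
\label{s:balance}
\end{equation}
At every common Lebesgue point of $b^\pm$, the logarithmic gradient $\nabla\ln p_t$ exists in $L^2(p_t)$ and
\begin{equation}
\E[f_t^++f_t^-|z_t]=2D\nabla\ln p_t .
\label{s:nelson}
\end{equation}
It satisfies
\begin{equation}
\E[\chi\cdot\nabla\ln p_t]=-\E[\nabla\cdot\chi]
\label{s:ibp}
\end{equation}
for all locally Lipschitz $\chi$ with $|\chi|+|\nabla\chi|\le C(1+|z|)$.

\medskip
\textit{Proof.}

\noindent\textbf{\textbullet\ Step 1. Reference processes.}
Let $R_\mu$ be the law of the diffusion with generator $x\cdot\nabla_r+\nabla\cdot D\nabla$, started at $t_0$ from the density $\mu$. Let $\hat R_\mu$ be the law of the diffusion with generator $-x\cdot\nabla_r+\nabla\cdot D\nabla$, run backward from the density $\mu$ at $t_1$. The transport terms are absent in the overdamped case. Both martingale problems are well posed, since $\sqrt D$ is Lipschitz and Girsanov's theorem removes the bounded drift $\nabla\cdot D$.

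We claim that $R_1=\hat R_1$, where $1$ is the density of Lebesgue measure. If $D$ is smooth in $z$ with bounded derivatives, the two generators are adjoint and annihilate constants. Their transition operators are then adjoint and preserve Lebesgue measure, which is the claim.

In general, mollify $D$ in $z$ to get $D_n$, and start either process from a bounded, compactly supported density. The laws are tight, and their one-time densities are bounded uniformly in $n$. Moreover $D_n\to D$ uniformly, and $\nabla\cdot D_n\to\nabla\cdot D$ boundedly and almost everywhere. Every limit point therefore solves the martingale problem for $D$. By uniqueness the laws converge, and adjointness passes to the limit.

\smallskip
\noindent\textbf{\textbullet\ Step 2. Entropy in the two directions.}
Let $P$ be the law of $z$. We have the usual Girsanov bound
\[
H(P|R_{p_{t_0}})\le\tfrac14\E\int|f^+|^2_{D^{-1}}\dd t .
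\]
To obtain it, switch to the reference dynamics when this integral reaches $n$, apply Girsanov's theorem, and let $n\to\infty$ using lower semicontinuity. In particular $P\ll R_1$, so the densities $p_t$ exist. By Step 1, $P$-almost surely,
\[
\ln\frac{\dd P}{\dd\hat R_{p_{t_1}}}=\ln\frac{\dd P}{\dd R_{p_{t_0}}}+\ln p_{t_0}(z_{t_0})-\ln p_{t_1}(z_{t_1}).
\]
The first two terms on the right are integrable. The last has an integrable positive part because $\E|z_{t_1}|^2<\infty$, and the left side has an integrable negative part. Hence all terms are integrable, and
\[
H(P|\hat R_{p_{t_1}})=H(P|R_{p_{t_0}})+S(z_{t_1})-S(z_{t_0})<\infty .
\]

We now use Theorems 2.1 and 2.3 of Ref.~\cite{leonard}. Suppose that $P$ has finite entropy relative to the law of a continuous semimartingale with quadratic variation $\mathsf A\,\dd t$, possibly degenerate. These theorems state that under $P$ the quadratic variation is unchanged and the drift gains an adapted term $\mathsf A\vartheta$, where $\frac12\E\int|\vartheta|^2_{\mathsf A}\dd t$ is at most the relative entropy. Applied to the reversed process, they give $b^-$ and \eqref{s:balance}.

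\smallskip
\noindent\textbf{\textbullet\ Step 3. Nelson's relation.}
For $\varphi\in C_c^\infty$, It\^o's formula gives
\[
h^{-1}\E\big[(\varphi(z_{t+h})-\varphi(z_t))(x_{t+h}-x_t)\big]\to2\,\E[D\nabla\varphi(z_t)].
\]
We can also evaluate the term containing $\varphi(z_t)$ with the forward equation, and the term containing $\varphi(z_{t+h})$ with the reversed equation. The same limit then equals $-\E[\varphi(z_t)(b_t^++b_t^-)]$.

By mollification, this equality extends to compactly supported Lipschitz $\varphi$. Take $\varphi=(D^{-1}\chi)_i$ in its $i$th component and sum over $i$:
\[
\E\big[\chi\cdot D^{-1}(f_t^++f_t^-)\big]=-2\,\E[\nabla\cdot\chi].
\]
This proves \eqref{s:nelson}, and \eqref{s:ibp} for compactly supported $\chi$. A cutoff and $\E|z_t|^2<\infty$ give the general case. $\square$

\subsection{The score of one half-step}

After rescaling, a half-step will be a process $\zeta_s=(y_s,\xi_s)$ on $0\le s\le1$ of the form
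\begin{equation}
\dd y=\xi\,\dd s,\qquad \dd\xi=\eps\beta_s\,\dd s+a(\zeta_s,s)^{1/2}\dd W_s,\qquad a=\mathbf I+\eps\alpha,\qquad\zeta_0=0 .
\label{s:half}
\end{equation}
Here $0<\eps\le1$, and $\beta$ is progressively measurable and square integrable. The deterministic function $\alpha$ is continuous and $C_0$-Lipschitz in $\zeta$, with $C_0^{-1}\mathbf I\le a\le C_0\mathbf I$ and $|\alpha(0,s)|\le\lambda s$. Constants $C$ in this subsection depend only on $C_0$ and $d$.

Let $G_s$ be the Gaussian density of the free process $\zeta^0_s=(\int_0^sW,W_s)$, and let $K_s=H(\mathrm{Law}\,\zeta_s|G_s)$. We have
\begin{equation}
(\partial_s+\xi\cdot\nabla_y)G=\tfrac12\nabla^2G,\qquad \ell:=\nabla\ln G_s=\frac{6y}{s^2}-\frac{4\xi}{s}.
\label{s:G}
\end{equation}

\medskip
\noindent\textbf{Lemma S3.} (a) For $0<s\le1$, $K_s\le C\eps^2\big(1+\lambda^2+\E\int_0^1|\beta|^2\big)$.

(b) Consider a sequence of such processes, possibly on different probability spaces, with $\eps\to0$, $\lambda\to0$, and $C_0$ fixed. Suppose that $\alpha$ converges pointwise to a linear function $\alpha^0(\xi)$. Suppose also that, for a constant vector $\beta^0$,
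\begin{equation}
\E\int_0^1\Big(|\beta_s-\beta^0|^2+|(\nabla\cdot\alpha)(\zeta_s,s)-\nabla\cdot\alpha^0|^2\Big)\dd s\to0 .
\label{s:hyp}
\end{equation}
Then the density of $\xi_1$ relative to $\N$ has score $\beta^0\cdot\xi+c(\xi)$. The function $c$ is odd and depends only on $\alpha^0$.

\medskip
\textit{Proof.} Define
\[
\Phi_s=\beta_s-\tfrac12\big(\nabla\cdot\alpha+\alpha\ell\big)(\zeta_s,s).
\]

\noindent\textbf{\textbullet\ Step 1. A bound on $\Phi$.}
Let $\xi_s^*$ be the running maximum of $|\xi|$, and $N_s^*$ that of the modulus of its martingale part. Put $A_s=\int_0^s|\beta|$. Then
\[
\xi^*_s\le N_s^*+\eps A_s,\qquad|\ell|\le10\,\xi_s^*/s,\qquad|\alpha|\le C\min(\eps^{-1},\xi_s^*+\lambda s).
\]
Use the second bound on $\alpha$ when $\eps A_s\le N_s^*$, and the first otherwise. This gives
\begin{equation}
|\Phi_s|\le C\big(1+|\beta_s|+A_s/s+N_s^{*2}/s+\lambda N_s^*\big).
\label{s:Phi}
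\end{equation}
By the Burkholder--Davis--Gundy inequality, $N_s^*/\sqrt s$ is bounded in every $L^q$, uniformly in $s$. By Hardy's inequality, $\int_0^1(A_s/s)^2\le4\int_0^1|\beta|^2$. Hence
\begin{equation}
\E\int_0^1|\Phi|^2\le C\Big(1+\lambda^2+\E\int_0^1|\beta|^2\Big).
\label{s:Phi2}
\end{equation}
In case (b), Hardy's inequality also gives $A_s/s\to|\beta^0|$ in $L^2(\PP\otimes\dd s)$. By \eqref{s:Phi}, $|\Phi|^2$ is then uniformly integrable.

\smallskip
\noindent\textbf{\textbullet\ Step 2. An entropy inequality with a free test field.}
Suppose first that $\alpha$ and $\beta$ are replaced by zero on an interval $[0,\kappa]$. Then $K_\kappa=0$, and Lemma S2 applies on $[\kappa,1]$ with $D=a/2$ and $f^+=\eps(\beta-\frac12\nabla\cdot\alpha)$.

Let $p$ be the density of $\zeta_s$ and $\bar f=\E[f^+|\zeta_s]$. By \eqref{s:nelson} and Jensen's inequality, $\E|f^-|^2_{a^{-1}}\ge\E|a\nabla\ln p-\bar f|^2_{a^{-1}}$. Thus \eqref{s:balance} gives
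\[
S(\zeta_\kappa)-S(\zeta_1)\le\int_\kappa^1\E\Big[f^+\!\cdot\nabla\ln p-\tfrac12|\nabla\ln p|_a^2+\tfrac12|f^+-\bar f|_{a^{-1}}^2\Big]\dd s .
\]
For any constant vector $\beta^0$, the last term contributes at most
\[
\mathcal E:=C\eps^2\,\E\int_0^1|\beta-\beta^0|^2 .
\]
Since $\ln G_s$ is quadratic in $\zeta$, It\^o's formula together with \eqref{s:G} and \eqref{s:ibp} gives, for almost every $s>\kappa$,
\begin{align*}
\frac{\dd}{\dd s}\E\ln G_s(\zeta_s)
&=\E\big[\tfrac12\nabla\cdot\ell+\tfrac12|\ell|^2+f^+\!\cdot\ell+\tfrac12\nabla\cdot(a\ell)\big]\\
&=\E\big[\tfrac12|\ell|^2+f^+\!\cdot\ell-\tfrac12(\ell+a\ell)\cdot\nabla\ln p\big].
\end{align*}
Now $K_s=-S(\zeta_s)-\E\ln G_s(\zeta_s)$. Combining these relations and writing $n=\nabla\ln p-\ell$, we find
\[
K_1\le\int_\kappa^1\E\big[\eps\,\Phi\cdot n-\tfrac12|n|_a^2\big]\dd s+\mathcal E .
\]

Let $\chi$ be a smooth vector field with compact support in $\R^{2d}\times(\kappa,1)$. Completing the square,
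\[
\eps\Phi\cdot n-\tfrac12|n|_a^2\le\tfrac12\eps^2|\Phi-\chi|_{a^{-1}}^2+\eps\chi\cdot n .
\]
By \eqref{s:ibp}, $\E[\chi\cdot n]=\E\,\chi^\dagger_s(\zeta_s)$, where $\chi_s^\dagger=-\nabla\cdot(\chi G_s)/G_s$. Therefore
\begin{equation}
K_1\le\frac{\eps^2}{2}\,\E\int_0^1|\Phi-\chi|_{a^{-1}}^2\dd s+\eps\int_0^1\E\,\chi_s^\dagger(\zeta_s)\,\dd s+\mathcal E .
\label{s:key}
\end{equation}

\noindent\textbf{\textbullet\ Step 3. Removal of the cutoff.}
For general data, let $\zeta^\kappa$ solve \eqref{s:half} with the same $W$, and with $\alpha$ and the process $\beta$ set to zero on $[0,\kappa]$. Let $K^\kappa_s$ be the corresponding relative entropy. Since $a^{1/2}$ is Lipschitz, $\zeta^\kappa$ exists, and Gronwall's lemma gives $\E\sup_s|\zeta^\kappa_s-\zeta_s|^2\to0$ as $\kappa\to0$.

Take $\chi=0$ and $\beta^0=0$ in \eqref{s:key} and use \eqref{s:Phi2}. This proves (a) for $\zeta^\kappa$ at time $1$, and the same argument works at any time $s\le1$. Lower semicontinuity of relative entropy then proves (a) for $\zeta$.

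For fixed $s>0$, this entropy bound makes the densities of $\zeta_s^\kappa$ relative to $G_s$ uniformly integrable. Lusin's theorem then shows that $(\nabla\cdot\alpha)(\zeta_s^\kappa,s)\to(\nabla\cdot\alpha)(\zeta_s,s)$ in probability, and hence in $L^2(\PP\otimes\dd s)$.

In case (b) we may therefore choose $\kappa(\eps)\to0$ so fast that $K_1\le K_1^\kappa+\eps^3$ and that $\zeta^\kappa$ also satisfies \eqref{s:hyp}. Step 4 applies both to $\zeta$ and to this $\zeta^\kappa$.

\smallskip
\noindent\textbf{\textbullet\ Step 4. The weak first-order expansion.}
From now on assume the hypotheses of (b). We have $\E\sup_s|\zeta_s-\zeta_s^0|^2\to0$. Put
\[
\Phi^0=\beta^0-\tfrac12\big(\nabla\cdot\alpha^0+\alpha^0\ell\big),\qquad
M_s=\int_0^s\Phi^0(\zeta^0_{s'},s')\cdot\dd W_{s'},\qquad
g_s(\zeta)=\E[M_s|\zeta_s^0=\zeta].
\]
By Brownian scaling, the law of $\Phi^0(\zeta_s^0,s)$ does not depend on $s$, so $M$ is well defined. The functions $\alpha$ are equi-Lipschitz and converge pointwise. With \eqref{s:hyp} and the uniform integrability from Step 1, this gives
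\begin{equation}
\E\int_0^1|\Phi_s-\Phi^0(\zeta_s^0,s)|^2\dd s\to0 .
\label{s:Phiconv}
\end{equation}

Fix $s$ and $\varphi\in C_c^\infty(\R^{2d})$, and let $\varphi_{s'}(\zeta)=\E[\varphi(\zeta_s^0)|\zeta_{s'}^0=\zeta]$. This function has bounded derivatives in $\zeta$ and solves the backward equation of $\zeta^0$. By It\^o's formula,
\begin{align}
\frac{\E\varphi(\zeta_s)-\E\varphi(\zeta_s^0)}{\eps}
&=\E\int_0^s\Big[\beta\cdot\nabla\varphi_{s'}+\tfrac12\sum_{ij}\alpha_{ij}\partial_i\partial_j\varphi_{s'}\Big](\zeta_{s'})\,\dd s'\nonumber\\
&\to\E\int_0^s\big[\Phi^0\cdot\nabla\varphi_{s'}\big](\zeta^0_{s'})\,\dd s'
=\E[\varphi(\zeta_s^0)M_s]=\int\varphi\,g_sG_s\,\dd\zeta .
\label{s:weak}
\end{align}
In the limit we integrated by parts against $G_{s'}$. The next equality is the It\^o isometry. The first line is bounded uniformly in $s$ and $\eps$ when $\varphi$ is bounded in $C^2$.

The integrand $\Phi^0$ is an even polynomial of degree at most two in $\zeta$. Hence $M_s$ is odd in $W$ and lies in the Wiener chaoses of order at most three. Its conditional expectation $g_s$ is thus an odd polynomial of degree at most three. It scales as $g_s(y,\xi)=s^{1/2}g_1(s^{-3/2}y,s^{-1/2}\xi)$.

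The second line of \eqref{s:weak} is Duhamel's formula for
\[
(\partial_s+\xi\cdot\nabla_y-\tfrac12\nabla^2)(gG)=-\nabla\cdot(\Phi^0G).
\]
Multiply by $g$, integrate over $\zeta$, and use \eqref{s:G}. The result is
\[
\frac{\dd}{\dd s}\,\frac12\int g_s^2G_s=\int\big(\Phi^0\cdot\nabla g_s-\tfrac12|\nabla g_s|^2\big)G_s .
\]
Let $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ be the inner product and norm of $L^2(G_s\,\dd\zeta\,\dd s)$ on $\R^{2d}\times(0,1)$. By scaling, $\|\nabla g\|_*$ is finite and $\int g_s^2G_s\to0$ as $s\to0$. Hence
\begin{equation}
\frac12\int g_1^2G_1=(\Phi^0,\nabla g)_*-\tfrac12\|\nabla g\|_*^2 .
\label{s:energy}
\end{equation}

\noindent\textbf{\textbullet\ Step 5. The exact entropy coefficient.}
Fix a smooth $\chi$ with compact support in $\R^{2d}\times(0,1)$. For small $\eps$, inequality \eqref{s:key} applies to $\zeta^\kappa$. The function $\chi_s^\dagger$ has zero mean under $G_s$, so \eqref{s:weak} gives
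\[
\eps^{-1}\int_0^1\E\,\chi_s^\dagger(\zeta_s^\kappa)\,\dd s\to(\chi^\dagger,g)_*=(\chi,\nabla g)_* .
\]
Also $\mathcal E=o(\eps^2)$, and $a\to\mathbf I$ boundedly and in probability. With \eqref{s:Phiconv} and Step 3 we get
\[
\limsup\frac{K_1}{\eps^2}\le\tfrac12\|\Phi^0-\chi\|_*^2+(\chi,\nabla g)_* .
\]
Let $\chi\to\Phi^0-\nabla g$ in $\|\cdot\|_*$. By \eqref{s:energy}, the right side tends to $\frac12\int g_1^2G_1$.

Lemma S1(b) and \eqref{s:weak} now show that the density of $\zeta_1$ relative to $G_1$ has score $g_1$. By Lemma S1(a), the density of $\xi_1$ has score $\E[M_1|W_1=\xi]=\beta^0\cdot\xi+c(\xi)$. The function $c$ comes from the part of $M_1$ that contains $\alpha^0$, and it is odd because that part is odd in $W$. $\square$

\subsection{Joining the two half-steps}

Assume (A1) and (A2). Put $h=\tau/2=\eps^2\le1$ and $B=\sqrt{2D(z_t,t)}$. Define
\[
\xi_\pm=\eps^{-1}B^{-1}(x_{t\pm h}-x_t),\qquad\text{so that}\qquad\eta=(\xi_+-\xi_-)/\sqrt2 .
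\]
It suffices to prove each limit below along a subsequence of an arbitrary sequence $\eps\to0$.

\smallskip
\noindent\textbf{\textbullet\ Step 1. Each half separately.}
Condition on $\F_t$ and set $\xi_s=\eps^{-1}B^{-1}(x_{t+hs}-x_t)$ and $y_s=\int_0^s\xi$. This process has the form \eqref{s:half}, with the upper signs in
\begin{equation}
\beta_s=B^{-1}b^\pm_{t\pm hs},\qquad
a=2B^{-1}D\big(r_t\pm\eps^2s\,x_t\pm\eps^3By,\ x_t+\eps B\xi,\ t\pm\eps^2s\big)B^{-1}.
\label{s:rescale}
\end{equation}
The first argument of $D$ is absent in the overdamped case. By (A1), $C_0$ depends only on $\Lambda$ and $d$, and we may take $\lambda=C\eps(L(z_t)+|x_t|)$. Also $(\nabla\cdot\alpha)(\zeta_s,s)=2B^{-1}(\nabla\cdot D)(z_{t\pm hs},t\pm hs)$.

Apply Lemma S3(a) first at $t=0$. Since $G_1$ is bounded, it gives $S(z_h)\ge S(z_h|\F_0)>-\infty$ for all small $h>0$. Lemma S2 therefore applies on every interval $[h,\tf]$. It provides the densities $p_t$ and a reversed drift $b^-$, which is square integrable away from time zero.

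Conditioning on $\sigma(z_{t'}:t'\ge t)$ now gives a second process of the form \eqref{s:half}, with the lower signs in \eqref{s:rescale}. Let $K^\pm$ be the entropies relative to $\N$ of the two conditional laws of $\xi_\pm$. By Lemma S3(a), for every $t\in(0,\tf)$ and small $h$,
\begin{equation}
\E K^++\E K^-\le Ch+C\int_{t-h}^{t+h}\E\big(|b^+|^2+|b^-|^2\big)\dd t' .
\label{s:crude}
\end{equation}
Here $C$ also depends on $\sup_t\E[L(z_t)^2+|x_t|^2]$.

Call $t$ \textit{regular} if it is a Lebesgue point of $b^+$, $b^-$, and $(\nabla\cdot D)(z_t,t)$. Almost every $t$ is regular, and we fix such a time. By \eqref{s:nelson},
\begin{equation}
v_t=\tfrac12\E[b_t^+-b_t^-|z_t]\in L^2 .
\label{s:v}
\end{equation}
Since $z_t$ has a density, Rademacher's theorem shows that $D(\cdot,t)$ is almost surely differentiable at $z_t$. The position and time arguments in \eqref{s:rescale} move only by $O(\eps^2)$. Thus, for \textit{both} signs,
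\[
\alpha\to\alpha^0(\xi)=2B^{-1}\big[(B\xi)\cdot\nabla D(z_t,t)\big]B^{-1}.
\]

By regularity, \eqref{s:hyp} holds almost surely along a subsequence, with $\beta^0=B^{-1}b_t^\pm$. Lemma S3(b) then applies to almost every conditional law. The bound of Lemma S3(a) on $K^\pm/\eps^2$ converges in $L^1(\PP)$, so the entropy limits may be averaged. Viewed as densities on $\PP\otimes\N$, the two conditional densities therefore have scores
\begin{equation}
(B^{-1}b_t^\pm)\cdot\xi+c(z_t,\xi),
\label{s:halfscore}
\end{equation}
with one and the same function $c$, odd in $\xi$.

\smallskip
\noindent\textbf{\textbullet\ Step 2. A substitute for the Markov property.}
We show that
\begin{equation}
\E[b_t^+|z_t,\xi_-]\to\E[b_t^+|z_t]\quad\text{in }L^1 .
\label{s:forget}
\end{equation}
At a regular time, $b_t^+$ is the $L^2$ limit of its averages over $[t-h,t-h/2]$. It can thus be approximated by linear combinations of indicators of events $A\in\F_q$ with $q<t$. It suffices to prove \eqref{s:forget} for one such indicator, with $\PP(A)>0$.

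Under $\PP(\cdot|A)$, the process on $[q,\tf]$ again satisfies (A1) and (A2). Let $Q^A$ be the law of $(z_t,\xi_-)$ and $p_t^A$ the density of $z_t$ under this measure. By \eqref{s:crude} for the conditioned process and Pinsker's inequality, $\|Q^A-p_t^A\otimes\N\|_1\to0$. The unconditioned law $Q$ likewise satisfies $\|Q-p_t\otimes\N\|_1\to0$. Since $\PP(A|z_t)=\PP(A)p_t^A/p_t\le1$,
\[
\E\big|\PP(A|z_t,\xi_-)-\PP(A|z_t)\big|\le\|Q^A-p_t^A\otimes\N\|_1+\|Q-p_t\otimes\N\|_1\to0 .
\]

\noindent\textbf{\textbullet\ Step 3. The joint score.}
Put $\bar\beta_\pm=B^{-1}\E[b_t^\pm|z_t]$ and $g_\pm=\bar\beta_\pm\cdot\xi_\pm+c(z_t,\xi_\pm)$. Relative to $m=p_t\otimes\N\otimes\N$, the density of $(z_t,\xi_-,\xi_+)$ is a product $\rho_-\rho_+$. Here $\rho_-$ is the conditional density of $\xi_-$ given $z_t$, and $\rho_+$ is that of $\xi_+$ given $(z_t,\xi_-)$.

Apply Lemma S1(a) to \eqref{s:halfscore}, conditioning the first factor of $\PP\otimes\N$ on $z_t$. This shows that $\rho_-$ has score $g_-$. Conditioning instead on $(z_t,\xi_-)$ and using \eqref{s:forget} shows that $\rho_+$ has score $g_+$ on $\PP\otimes\N$.

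In particular, $(\rho_+-1)/\eps-g_+$ tends to zero in probability under $\rho_-m$. It does so under $m$ as well, because $\rho_-\to1$ in $L^1(m)$. Hence $(\rho_-\rho_+-1)/\eps\to g_-+g_+$ in $m$-measure.

Under $m$, the functions $g_\pm$ are centered and independent given $z_t$. The chain rule for relative entropy therefore gives
\[
\eps^{-2}H(\rho_-\rho_+m|m)\to\tfrac12\|g_-\|^2+\tfrac12\|g_+\|^2=\tfrac12\|g_-+g_+\|^2 .
\]
So the joint density has score $g_-+g_+$.

\smallskip
\noindent\textbf{\textbullet\ Step 4. Cancellation and the identity.}
The map $(\xi_-,\xi_+)\mapsto(-\xi_+,-\xi_-)$ preserves $m$ and $\eta$, and it changes the sign of $c(z_t,\xi_-)+c(z_t,\xi_+)$. This sum therefore has zero conditional mean given $(z_t,\eta)$. Also $\E_m[\xi_\pm|z_t,\eta]=\pm\eta/\sqrt2$. With \eqref{s:v},
\[
\E_m[g_-+g_+|z_t,\eta]=\frac{\bar\beta_+-\bar\beta_-}{\sqrt2}\cdot\eta=w_t\cdot\eta .
\]

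By Lemma S1(a), the law of $(Y,\Pi\eta)$ has score $\Pi\E[w_t|Y]\cdot\Pi\eta$, and the law of $\Pi\eta$ has score $\Pi\langle w_t\rangle\cdot\Pi\eta$. Let $\N_\Pi$ be the standard Gaussian law on the range of $\Pi$. Then
\begin{align*}
I(\Pi\eta;Y)&=H\big(\mathrm{Law}(Y,\Pi\eta)\,\big|\,\mathrm{Law}(Y)\otimes\N_\Pi\big)-H\big(\mathrm{Law}(\Pi\eta)\,\big|\,\N_\Pi\big)\\
&=\frac{\eps^2}{2}\Big[\big\langle|\Pi\E[w_t|Y]|^2\big\rangle-|\Pi\langle w_t\rangle|^2\Big]+o(\eps^2).
\end{align*}
Since $\eps^2/2=\tau/4$, this proves Eq.~\eqref{eq:master} at every regular time.

\subsection{Individual times, time integrals, and shifted windows}

\noindent\textbf{\textbullet\ Cases (i) and (ii).}
In case (i), neither side of Eq.~\eqref{eq:master} depends on $t$, so the identity holds at every time.

In case (ii), for almost every $t$, the drift $b_t^-$ is the $L^2$ limit of $h^{-1}\E[x_{t-h}-x_t\,|\,z_{t'},\,t'\ge t]$. By the Markov property it is a function of $z_t$, and \eqref{s:v} gives $b^-=b-2v$. With this version, the three processes in the definition of regularity are continuous in mean square. Every time is then regular. This completes the proof of Theorem 1. $\square$

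\medskip
\noindent\textbf{\textbullet\ Convergence in $L^1(\dd t)$.}
Data processing, the chain rule, and convexity of relative entropy give
\[
I(\eta;z_t)\le H(\rho_-\rho_+m|m)\le\E K^++\E K^- .
\]
After division by $\tau$, the right side of \eqref{s:crude} converges in $L^1(\dd t)$ on compact subintervals of $(0,\tf)$. Hence $I(\eta;z_t)/\tau$ is uniformly integrable there, and its almost-everywhere limit is also an $L^1$ limit.

\medskip
\noindent\textbf{\textbullet\ Windows that begin at $t$.}
Assume case (ii), and use \eqref{s:rescale} with base time $t+h$ in place of $t$. Continuity of $\nabla D$ gives $\alpha\to\alpha^0$, with $\alpha^0$ evaluated at $(z_t,t)$. Mean-square continuity gives \eqref{s:hyp} almost surely along a subsequence, with $\beta^0=B^{-1}b_t^\pm$. It also gives $L^1$ convergence of the bound in Lemma S3(a). As in Step 1 of Sec.~I.E, the two conditional densities have the scores \eqref{s:halfscore} on $\PP\otimes\N$.

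By the Markov property, their product is the conditional density of $(\xi_-,\xi_+)$ given $z_{t+h}$. Relative entropies add for this product, so its score on $\PP\otimes\N\otimes\N$ is the sum of the two scores. Step 4 of Sec.~I.E then gives the score $w_t\cdot\eta$ for the conditional density of $\eta$, and $\langle w_t\rangle\cdot\eta$ for its marginal density. Therefore
\[
\frac{4}{\tau}\,I(\eta;z_{t+\tau/2})\to\langle|w_t|^2\rangle-|\langle w_t\rangle|^2 ,
\]
which in the overdamped case is Eq.~\eqref{eq:over} in the convention of Ref.~\cite{cho}.

\end{document}
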